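# From Confidence Intervals to Exact Breakpoints in Streaming Least-Squares Segmentation of Noisy Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal segmentation of a time series is a global object: one new sample can move every breakpoint. Pruned dynamic programming certifies intervals that contain a breakpoint whatever the future brings, but it does not bound the wait for the exact location.

This paper bounds that wait for piecewise constant least-squares segmentation with penalty $C$. The data are $T$ samples of an arbitrary signal in $\mathbb R^d$ plus white Gaussian noise of variance $\sigma^2>0$. Call an interval *forcing* if its own data force a breakpoint somewhere inside it. With probability at least $1-1/T$, every stretch that contains
$$N=(C/\sigma^2+d+\ln T)^{O(1)}$$
disjoint forcing intervals contains a time that is an optimal breakpoint for every past and every future. The exponent is a large absolute constant. If all intervals of length $\Delta$ are forcing, the exact optimum can therefore be streamed with delay $O(N\Delta)$, or computed in independent chunks of length $O(N\Delta)$. An example shows that $N$ must grow at least linearly in $C/\sigma^2$.

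## 1 Introduction

The question studied here is when a breakpoint of a growing time series can be reported once and for all. Gilad-Bachrach and Verwey [1] showed that, under a strict inverse triangle inequality property (SITIP), an optimal segmentation can be computed in linear time, with confidence intervals for its breakpoints that are valid for every future. They noted that the exact location cannot always be determined, and they left a parallel algorithm as an open problem. Both difficulties have the same source. Two interleaved segmentations can stay nearly tied for arbitrarily long, and the last sample then decides between them.

The main result is that noise ends all such competitions quickly, for every underlying signal. For the mean cost and white Gaussian noise, with high probability any $N$ disjoint forcing intervals are accompanied by an exact breakpoint that no outside data can move. Here $N$ is polynomial in $C/\sigma^2$, in the dimension $d$ and in $\ln T$. It is thus polylogarithmic for fixed $d$ and the usual penalties $C=O(\sigma^2\ln T)$. The signal need not be piecewise constant, bounded or stationary, and the segments may have any length. For comparison, waiting for a noise outlier to pin a breakpoint gives a bound exponential in $C/\sigma^2$, which is a power of $T$ for these penalties.

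The pruning rules of [2, 3, 4, 5] limit the candidates for the *last* breakpoint. They do not limit how far back the surviving segmentations disagree. Overlapping chunks were proposed in [6], where they were shown to be statistically consistent but not exact. For finite-state hidden Markov models, the merging of survivor paths underlies on-line decoding, analyzed for two symmetric states in [7], and the construction of infinite Viterbi paths from special blocks of observations [8]. The same phenomenon is exploited for parallel dynamic programming in [9]. None of these works gives a merging bound for segmentation of arbitrary signals.

The proof builds on the Imry–Ma argument of Aizenman and Wehr [10], made quantitative in [11]. That argument controls spatial averages of the variable coupled to the noise, which does not imply that two solutions share a breakpoint. The new step is to choose perturbations adaptively, from left to right, so that one competing segmentation responds to them and the other cannot. Two further ingredients are adapted from elsewhere: isolation of optima by random perturbation [12], and the splitting of a probability measure [13].

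The next section sets up the problem. Sections 3 and 4 prove the main theorem, and Section 5 gives the algorithms and the lower bound.

## 2 Basic definitions

Let $y_t=f_t+\sigma\xi_t\in\mathbb R^d$ for $t=1,\dots,T$, where $f$ is deterministic and the $\xi_t$ are independent standard Gaussian vectors. Put
$$\mathrm{cost}(a\to b]=\min_{\mu\in\mathbb R^d}\sum_{t\in(a,b]}|y_t-\mu|^2 .$$
The score of a segmentation is the sum of the costs of its segments plus $C$ per segment. The least score on $(a,b]$ is $\mathrm{opt}(a\to b]$. Distinct segmentations have distinct quadratic scores, so almost surely every interval has a unique optimal segmentation.

The influence of outside data is represented by two boundary values.

**Definition 1.** A *fit* on $(a,b]$ consists of a set of breakpoints $S\subseteq\{a,\dots,b\}$ and vectors $\theta_a,\dots,\theta_{b+1}$ with $\theta_t=\theta_{t+1}$ for $t\notin S$. Its *energy* is
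$$H(\theta)=\sum_{t\in(a,b]}|y_t-\theta_t|^2+C|S| .$$
Its *end values* are $\theta_a$ and $\theta_{b+1}$. It is *minimal* if no fit with the same end values has smaller energy. A breakpoint $s$ is *interior* if $a<s<b$.

The restriction of a minimal fit to a subinterval is minimal. If the end values are far enough from the data, every fit within $1$ of the least energy has breakpoints at $a$ and $b$, and the minimal fits are the optimal segmentations. Such end values are called *remote*. Hence an optimal segmentation of *any* series that agrees with $y$ on an interval restricts to a minimal fit there.

**Definition 2.** An interval is *forcing* if every minimal fit on it has an interior breakpoint. A time $s$ is an *anchor* of an interval if it is an interior breakpoint of every minimal fit on it.

Both properties depend only on the data in the interval, and both pass to larger intervals. Forcing intervals are easy to find.

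**Lemma 1.** *If $\mathrm{cost}(a\to b]>\mathrm{opt}(a\to b]+C$, then $(a,b]$ is forcing. This holds in the following two cases.*

1. *Splitting $(a,b]$ into fewer than $n$ parts lowers its cost by at least $(n+1)C$. This is the SITIP condition used in the proof of [1, Theorem 1].*
2. *The interval consists of four consecutive segments of an optimal segmentation with penalty $2C$.*

*Proof.* A fit without interior breakpoints has energy at least $\mathrm{cost}(a\to b]$. For any end values, the optimal segmentation gives a fit of energy $\mathrm{opt}(a\to b]+C$. In both listed cases the cost exceeds $\mathrm{opt}$ by at least $2C$. □

From here until Theorem 1, assume that $\sigma=1$ and $C\ge1$, and put
$$K=C+d+\ln T,\qquad \delta=K^{-8},\qquad \eta=K^{-70}.$$
Assume also that $K$ exceeds a large absolute constant and that $T$ exceeds a large fixed power of $K$. Constants in $O(\cdot)$ are absolute, and minimizers are selected measurably. The *gap* of a fit within a family of fits is its energy minus the least energy in the family.

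## 3 Near-optimal fits

Suppose that $\theta$ has gap at most $C$ in a family that allows adding a constant on an interval $U$, together with breakpoints at the ends of $U$. Adding the mean residual saves $|\sum_U(y_t-\theta_t)|^2/|U|$ and costs at most $2C$. Therefore
$$\Big|\sum_{t\in U}(y_t-\theta_t)\Big|\le\sqrt{3C|U|}. \tag{1}$$
In particular, two minimal fits that are constant on $U$ have values within $2\sqrt{3C/|U|}$ of each other.

A breakpoint $s$ has a *jump* $J=\theta_{s+1}-\theta_s$. Its *scale* $r$ is the distance to the nearest other breakpoint, and its *strength* is $r|J|^2$. It is *inner* if there is an interior breakpoint on each side of it. Minimal fits have three properties.

- **(F1)** Every strength is at least $C$. Indeed, the adjacent segment of length $r$ carries its data mean, so giving it the value across $s$ costs $r|J|^2$ and saves $C$.
- **(F2)** Moving an inner breakpoint by $n<r$, with the values fixed, costs at most $2|J|\sqrt{3Cn}+n|J|^2$. This follows from (1).
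- **(F3)** If $s$ is inner, $1\le n\le r$ and $n|J|^2>48C$, then $(s-n,s+n]$ is forcing. Indeed, a constant minimal fit there would be within $2\sqrt{3C/n}$ of both values of $\theta$.

The next lemma describes how two minimal fits can disagree.

**Lemma 2.** *Let $\theta,\theta'$ be minimal on the same interval. Let $s$ be an inner breakpoint of $\theta$, with jump $J$ and scale $r$, that is not a breakpoint of $\theta'$. Then $|J|^2\le48C$. Consider the breakpoints of $\theta'$ within distance $r/4$ of $s$.*

1. *If there are at least two, then one of them, $u$, has strength at most $96C$ and scale $r'\le r/2$, and $\theta$ has no breakpoint at distance less than $r'/2$ from $u$.*
2. *Suppose there is exactly one, $s'$, with jump $J'$, and that $n=|s'-s|\le r/8$. Then $|J-J'|=O(\sqrt{C/r})$ and $n|J|^2=O(C)$. Moving the breakpoint of $\theta$ from $s$ to $s'$ costs*
$$O\big(\sqrt{Cn}\,|J-J'|+n|J|\sqrt{C/r}\big).$$

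*Proof.* The bound on $J$ is (F3) with $n=1$.

1) Take two consecutive such breakpoints. One of them, $u$, is at least half their distance away from $s$, and its scale $r'$ is at most their distance. The other breakpoints of $\theta$ are at least $3r/4$ from $u$. So $\theta$ is constant across the $\lceil r'/2\rceil$ samples on each side of $u$, and (F3) bounds the strength.

2) By symmetry let $s'=s+n$. Let $\nu,\nu'$ be the values to the left of $s$. Both fits are constant on at least $r/8$ samples to the left of $s$ and on at least $r/8$ samples to the right of $s'$. Hence $|\nu-\nu'|$ and $|J-J'|$ are $O(\sqrt{C/r})$. Comparing the fits on $(s,s']$ gives $n|J|^2=O(C)$.

Put $\Sigma=\sum_{(s,s']}(y_t-\nu')$, so that $|\Sigma|\le\sqrt{3Cn}$. Moving $s$ to $s'$ in $\theta$ costs
$$2\langle J,\Sigma\rangle+2n\langle J,\nu'-\nu\rangle-n|J|^2 .$$
Moving $s'$ to $s$ in $\theta'$ costs $-2\langle J',\Sigma\rangle+n|J'|^2$, which is non-negative. The first cost is therefore at most the sum of the two, and the sum obeys the stated bound. □

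Fits will be compared through their wavelet coefficients. Let $h$ be a power of two and $c$ a multiple of $h$. A *wavelet* equals $-(2h)^{-1/2}$ on $(c-h,c]$ and $(2h)^{-1/2}$ on $(c,c+h]$ in one of the $d$ coordinates, and vanishes elsewhere. It *covers* the times $s$ with $|s-c|<h$. There are at most $T^2$ wavelets, and at most $K^2$ cover any given time. If $w$ covers no breakpoint of $\theta$, then $\langle w,\theta\rangle=0$.

Let $s$ be a breakpoint of scale $r$, and let $0<x\le r$. Define $w(s,x)$ as follows: $h$ is the largest power of two not exceeding $\max(1,x/2)$, $c$ is the multiple of $h$ nearest to $s$, and the coordinate is one in which $J$ is largest in absolute value. This wavelet covers $s$, and it covers only times at distance less than $x$ from $s$. Its sum over either side of $s$ has absolute value at least $\sqrt{x/32}$. Hence
$$|\langle w(s,x),\theta\rangle|\ge|J|\sqrt{x/(32d)} . \tag{2}$$

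If (1) holds for all intervals within the support of $w$, then
$$|\langle w,y-\theta\rangle|\le3\sqrt C . \tag{3}$$
Replacing $y$ by $y+tw$, with $|t|\le1$, then changes $H(\theta)$ by at most $7|t|\sqrt C$. The same bound holds for the least energy in the family, as one sees by using the minimizers for both data sets. These statements remain true if $w$ is truncated.

The following lemma says that near-ties are rare at all scales at once. Fix a family of fits and $\varepsilon\in(0,1]$. A wavelet $w$ is *$\varepsilon$-contested* if the family contains $\theta,\theta'$ such that $x=|\langle w,\theta\rangle|$ satisfies
$$T^{-2}\le x\le T^2,\qquad|\langle w,\theta-\theta'\rangle|\ge\varepsilon x,\qquad \mathrm{gap}(\theta),\ \mathrm{gap}(\theta')\le\delta\varepsilon^2x .$$

**Lemma 3.** *Suppose that the family does not depend on the data in an interval $Z$, that its least energy is attained, and that its members have at most $k\ge1$ breakpoints in the interior of $Z$. Then the expected number of $\varepsilon$-contested wavelets supported in $Z$ is $O(\delta K^4k)$.*

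*Proof.* Fix $w$, and let $\psi(t)$ be the coefficient along $w$ of the minimizer for the data $y+tw$. The shift changes $H(\theta)$ by $-2t\langle w,\theta\rangle$ plus a constant. So $\psi$ is non-decreasing, and for $t>0$ and every $\theta$ in the family,
$$\psi(t)\ge\langle w,\theta\rangle-\frac{\mathrm{gap}(\theta)}{2t},\qquad \psi(-t)\le\langle w,\theta\rangle+\frac{\mathrm{gap}(\theta)}{2t}.$$
Take $t=2\delta\varepsilon$. If $w$ is contested, then $(\psi(-t),\psi(t))$ contains all points on one side of $\langle w,\theta\rangle$ at distance strictly between $\varepsilon x/4$ and $3\varepsilon x/4$. It therefore contains one of the $O(K/\varepsilon)$ points $\lambda=\pm(1+\varepsilon/8)^j$, $j\in\mathbb Z$, with $T^{-3}\le|\lambda|\le T^3$.

The Gaussian likelihood ratio of the shift $\pm tw$ is $\exp(\pm t\langle w,\xi\rangle-t^2/2)$. It equals $1+O(tK)$ when $|\langle w,\xi\rangle|\le K$. The remaining tail changes any probability by $O(te^{-K^2/4})=O(tT^{-2})$. Thus, for $\lambda>0$,
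$$\begin{aligned}\Pr[\psi(-t)<\lambda<\psi(t)]&\le\Pr[\psi(t)>\lambda]-\Pr[\psi(-t)>\lambda]\\&\le O(tK)\Pr[\psi(0)\ne0]+O(tT^{-2}).\end{aligned}$$
Negative $\lambda$ is symmetric. Sum over $\lambda$ and $w$, using that a minimizer has at most $K^2k$ non-zero coefficients in $Z$. □

The next step replaces the continuum of end values by a short list. The list discretizes time rather than space, which keeps the exponent in Theorem 1 independent of $d$.

Given $(a,b]$ and $\gamma\in(0,1)$, partition $\{a,\dots,b\}$ into $O(K/\gamma)$ intervals $L$ with $\max L-\min L\le\gamma(\min L-a)$. Call them *left zones*, and define *right zones* $R$ symmetrically from $b$. Write $l=\min L$ and $l'=\max R$. Let $\nu_L$ and $\nu_R$ be the data means on $(a,l]$ and $(l',b]$, an empty mean being $0$.

Let $\Theta_{LR}$ be the family of fits with end values $\nu_L,\nu_R$, first breakpoint in $L$ and last breakpoint in $R$. Only non-empty families are considered, and $E_{LR}$ denotes the least energy. This family allows adding constants on subintervals of $(l,l']$. Put
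$$e_L(\mu)=(l-a)|\mu-\nu_L|^2,\qquad e_R(\mu')=(b-l')|\mu'-\nu_R|^2,\qquad\omega=20C\sqrt\gamma .$$

**Lemma 4.**

1. *Let $\theta$ be minimal, with end values $\mu,\mu'$ and with first and last breakpoints in $L$ and $R$. Then $e_L(\mu),e_R(\mu')\le3C$. Replacing $\mu,\mu'$ by $\nu_L,\nu_R$ before the first and after the last breakpoint gives $\theta^\circ\in\Theta_{LR}$ with*
$$H(\theta^\circ)\le H(\theta)-e_L(\mu)-e_R(\mu')+\omega .$$
2. *If $e_L(\mu),e_R(\mu')\le3C$, then some fit with end values $\mu,\mu'$ has energy at most $E_{LR}+e_L(\mu)+e_R(\mu')+\omega$.*

*In particular, $\theta^\circ$ has gap at most $2\omega$ in $\Theta_{LR}$.*

*Proof.* The bounds by $3C$ follow from (1). On $(a,l]$, using $\mu$ instead of $\nu_L$ costs exactly $e_L(\mu)$. Between $l$ and the first breakpoint there are $n\le\gamma(l-a)$ samples. For a fit satisfying (1), exchanging the two values there changes the energy by at most
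$$2|\mu-\nu_L|\sqrt{3Cn}+n|\mu-\nu_L|^2\le9C\sqrt\gamma .$$
The right end is the same. Apply this to $\theta$ for part 1, and to the minimizer of $\Theta_{LR}$ for part 2. □

The last lemma of this section generates the data so that one wavelet coefficient keeps some fresh randomness, although the wavelet is correlated with the breakpoints. A *bump variable* has density $p(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Its mean is $0$ and its variance is $1/7$.

**Lemma 5.** *Let $\rho$ be a fixed negative power of $K$, and let $\tau=\rho K^{-10}$. There is $\pi=K^{-O(1)}$ such that the data on any interval $Z$ can be generated as*
$$y=y^\circ+\tau zw,$$
*where $w$ is a random wavelet in $Z$ or zero, and $z$ is a bump variable independent of $(y^\circ,w)$.*

*Moreover, with probability at least $0.9$, the data $y$ are* typical *in the following sense. Let $\theta$ be any minimal fit on $Z$, with $k$ breakpoints. Let $v$ be any wavelet supported between its first and last breakpoints with $|\langle v,\theta\rangle|\ge\rho$. Then $\Pr[w=v\mid y]\ge\pi/k$.*

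*Proof.* Put $g=\delta\rho/5$, and take zones for $Z$ with $2\omega=g$. There are $n_0=K^{O(1)}$ triples $(L,R,j)$ in which $j\le2T+2$ is a power of two. Choose one uniformly, independently of the data.

For $i\le5$, let $W_i(y)$ be the set of wavelets $v$ supported in $(l,l']$ for which some $\theta\in\Theta_{LR}$ has at most $j$ breakpoints, gap at most $ig$, and $|\langle v,\theta\rangle|\ge\rho$. Since $14\tau\sqrt C\le g$,
$$W_i(y)\subseteq W_{i+1}(y+tv)\qquad\text{for } |t|\le\tau \text{ and any wavelet } v\text{ in }(l,l'] . \tag{4}$$
Consider the subfamily with at most $j$ breakpoints. A member of $W_5$ either covers a breakpoint of the minimizer of this subfamily, or is $1$-contested in it. In the second case (3) supplies the upper bound on $x$. Lemma 3 gives $\mathbb E|W_5|\le2K^2j$.

Put $Q=40n_0K^2$. With probability at least $0.9$, we have $|W_5(y)|\le Qj$ for all triples and $|\langle v,y-f\rangle|\le K$ for all wavelets. It remains to construct $w$ so that such data are typical. Define
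$$G_v=\{y:\ v\in W_2(y),\ |W_4(y)|\le Qj,\ |\langle v,y-f\rangle|\le K+1\}.$$
Restrict the Gaussian law to $G_v$, multiply it by $1/(2Qj)$, and add $\tau zv$ with an independent bump variable $z$. The resulting measure has density
$$q_v(y)=\frac1{2Qj}\,\mathbb E_z\Big[\mathbf 1_{G_v}(y-\tau zv)\,e^{\tau z\langle v,y-f\rangle-\tau^2z^2/2}\Big]$$
relative to the Gaussian law. The exponential lies in $[\frac12,2]$ whenever the indicator is non-zero.

If $q_v(y)>0$, then (4) gives $v\in W_3(y)$ and $|W_3(y)|\le Qj$. Hence $\sum_vq_v\le1$. The Gaussian law is thus the sum of these measures and a non-negative remainder. Draw $y$ from this mixture, with $w=v$ in the component $v$. In the remainder take $w=0$, $y^\circ=y$ and an independent $z$.

Finally, let $y$ be as above and let $\theta,v$ be as in the statement. Take the zones of $\theta$ and $k\le j<2k$. Lemma 4 gives $v\in W_1(y)$. By (4), $y-\tau zv\in G_v$ for every $z\in[-1,1]$. So $q_v(y)\ge1/(8Qk)$, and $\pi=1/(8Qn_0)$ works. □

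## 4 Exact breakpoints

This section proves the main theorem. The first lemma is the form of the Imry–Ma argument that allows adaptive perturbations.

**Lemma 6.** *Let $z_1,\dots,z_\ell$ be independent bump variables, and let $c_j\in\{0,1\}$ be a function of $z_1,\dots,z_{j-1}$. Let $F,G$ be convex on $\mathbb R^\ell$ and $1$-Lipschitz in each coordinate on $[-2,2]^\ell$, with $|F-G|\le2C$. Put $X_F=\sum_jc_jz_j\partial_jF$, and define $X_G$ likewise. Then*
$$\mathbb E(X_F-X_G)^2=O(C\ell^{3/2}).$$

*Proof.* By mollification and Fatou's lemma, assume that $F$ and $G$ are smooth. Put
$$\Psi=2C\ln\big(e^{F/2C}+e^{G/2C}\big).$$
Then $|\partial_j\Psi|\le1$ on $[-1,1]^\ell$. Both exponential weights are at least $1/(1+e)$, so convexity gives
$$\nabla^2\Psi\succeq\frac1{12C}(\nabla F-\nabla G)(\nabla F-\nabla G)^{\mathsf T}.$$
It suffices to show that $\sum_{i,j}\mathbb E[c_iz_ic_jz_j\,\partial_i\partial_j\Psi]=O(\ell^{3/2})$.

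Each diagonal term is at most $2$, since $0\le\int_{-1}^1\partial_j^2\Psi\,dz_j\le2$. For $i<j$, the factor $c_iz_ic_j$ does not depend on $z_j$, so we may integrate by parts in $z_j$. Let
$$\Lambda(z)=-\frac{(zp(z))'}{p(z)}=-1+\frac{4z^2}{1-z^2},$$
which has mean zero and finite variance. The off-diagonal terms sum to
$$2\sum_i\mathbb E\Big[c_iz_i\,\partial_i\Psi\sum_{j>i}c_j\Lambda(z_j)\Big].$$
The inner sum is a martingale with second moment $O(\ell)$. Each of the $\ell$ terms is therefore $O(\sqrt\ell)$. □

Time is now divided deterministically. From left to right, end each *cell* at the first time at which its probability of being forcing reaches $1/2$. A remainder may be left at the end. Put $m=\lceil3\log_2T\rceil$.

A cell without its last sample is forcing with probability less than $1/2$, and so is the remainder. Scan such an interval from the left, restarting whenever the scanned part becomes forcing. By independence, it contains $m$ disjoint forcing intervals with probability at most $2^{-m}\le T^{-3}$. Thus:

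> **(C)** Except with probability $T^{-3}$, a given cell, or the remainder, meets at most $m+1$ members of any disjoint family of forcing intervals.

A *block* consists of $5m$ consecutive cells. It is *regular* if it contains at least five, and at most $K^3$, disjoint forcing intervals. By (C) and the independence of cells, a block is regular with probability at least $1-T^{-2}$.

The central lemma says that any two minimal fits can exchange their futures almost for free.

**Lemma 7.** *There is $\ell=K^{O(1)}$ such that any $\ell+2$ consecutive blocks have the following property with probability at least $0.9$. For all minimal fits $\theta,\theta'$ on their union there are fits $\varphi,\varphi'$ with*
$$H(\varphi)+H(\varphi')\le H(\theta)+H(\theta')+\eta,$$
*where $\varphi$ has the left end value of $\theta$ and the right end value of $\theta'$, and $\varphi'$ has the other two.*

*Proof.* Let $(a,a']$ and $(b',b]$ be the first and last blocks. Condition on their data, and assume that they are regular. Every minimal fit then has its first breakpoint in $[a,a')$ and its last in $(b',b]$. Take zones with $4\omega=\eta/2$, and split them at the boundaries of these two sets. By Lemma 4 it suffices to prove
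$$E_{LR'}+E_{L'R}\le E_{LR}+E_{L'R'}+\eta/2 \tag{5}$$
for all $L,L'\subseteq[a,a')$ and $R,R'\subseteq(b',b]$.

There are $K^{O(1)}$ such quadruples. Fix one, and let $\mathcal E$ be the event that (5) fails. Let $\alpha$ and $\beta$ be the minimizers in $\Theta_{LR}$ and $\Theta_{L'R'}$. Both are minimal on $(a',b']$. Inserting breakpoints at $a'$ and $b'$ shows that
$$0\le B_{LR}+\mathrm{opt}(a'\to b']-E_{LR}\le2C, \tag{6}$$
where $B_{LR}$ depends only on the first and last blocks.

*Step 1: the past separates the two fits.* For $a'<s<b'$, let $V_L(s)$ be the least energy of a fit on $(a,s]$ with left end value $\nu_L$, first breakpoint in $L$, and a breakpoint at $s$. Put
$$D(s)=V_{L'}(s)-V_L(s),\qquad D_R=E_{L'R}-E_{LR},\qquad D_{R'}=E_{L'R'}-E_{LR'} .$$
Note that $D(s)$ depends only on the data up to time $s$, and that $\mathcal E$ means $D_R-D_{R'}>\eta/2$. Replacing the part of a fit before $s$ gives
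$$\begin{aligned}D(s)&\ge D_R-g&&\text{if a fit of gap $g$ in $\Theta_{LR}$ has a breakpoint at $s$},\\ D(s)&\le D_{R'}&&\text{if $\beta$ has a breakpoint at $s$}.\end{aligned} \tag{7}$$
So on $\mathcal E$, no fit of gap at most $\eta/2$ in $\Theta_{LR}$ shares a breakpoint with $\beta$ strictly between $a'$ and $b'$.

*Step 2: there are many mild breakpoints.* Put $M=K^{150}$. A breakpoint is *mild* in a block if it is inner for the restriction to that block and has strength at most $M$. We claim that on $\mathcal E$, each regular middle block contains a mild breakpoint of $\alpha$ or of $\beta$.

Take five disjoint forcing intervals in the block, and a breakpoint $s$ of $\alpha$ inside the third. It is inner, and it is not a breakpoint of $\beta$. Suppose that its strength exceeds $M$. By (F3), $\beta$ has a breakpoint at distance $n\le48C/|J|^2\le48Cr/M$ from $s$.

If this were the only breakpoint of $\beta$ within $r/4$ of $s$, then Lemma 2(2) would move $s$ onto it at cost $O(C\sqrt{C/M})\le\eta/2$. This contradicts Step 1. So Lemma 2(1) gives a breakpoint of $\beta$ of strength at most $96C$. It is inner, because $\beta$ also has breakpoints in the first and fifth forcing intervals. This proves the claim.

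By (F3), inner breakpoints that are not mild give forcing intervals, and taking every second one gives a disjoint family. A regular block therefore has at most $2K^3$ of them. Consequently, if a fit has $k$ breakpoints in a regular block and one is mild, then at least $k/(3K^3)$ are mild.

*Step 3: choosing the perturbations.* Put $\chi=K^{-300}$ and $\rho=\sqrt\chi/K$. For a mild breakpoint $s$ of $\alpha$, of scale $r$, let $v_s=w(s,\chi r)$. These wavelets are distinct.

Let $P$ be the orthogonal projection onto the sequences that are constant between consecutive breakpoints of $\alpha$ and vanish before the first and after the last. Then
$$|\langle v_s,\alpha\rangle|\ge\rho,\qquad|Pv_s|^2\ge\chi/32,\qquad D\ge D_R-\eta/16\ \text{ at all times covered by }v_s . \tag{8}$$
The first bound follows from (F1) and (2). For the second, project onto the indicator of the adjacent segment of length $r$. For the third, (F2) moves $s$ to any covered time at cost at most $2\sqrt{3C\chi M}+\chi M\le\eta/16$, and (7) applies.

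Generate the $\ell$ middle blocks independently by Lemma 5, so that
$$y=y^\circ+\tau\sum_jz_jw_j .$$
Except with probability $O(1/\ell)$, at least $3\ell/4$ of them are regular and typical. On $\mathcal E$, one of $\alpha,\beta$ then has a mild breakpoint in at least $3\ell/8$ such blocks. Interchanging $(L,R)$ with $(L',R')$ preserves $\mathcal E$, so it suffices to treat the case of $\alpha$.

Call block $j$ a *hit* if $w_j$ is one of the $v_s$. Given $y$, each of these $3\ell/8$ blocks is independently a hit with probability at least $\pi_1=\pi/(3K^3)$. By Chebyshev's inequality there are at least $\pi_1\ell/4$ hits, except with probability $O(1/(\pi_1\ell))$.

By (6), there is a list of $O(C/\eta)$ multiples $\lambda$ of $\eta/8$, determined by the first and last blocks, such that on $\mathcal E$ one of them satisfies
$$D_{R'}<\lambda\le D_R-\eta/4 .$$
Fix $\lambda$. Let $\mathcal E_\lambda$ be the event that these inequalities hold and that there are at least $\pi_1\ell/4$ hits.

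*Step 4: the perturbations affect only one fit.* Condition also on $y^\circ$ and on all $w_j$. The $z_j$ remain independent bump variables.

Set $c_j=1$ if $w_j\ne0$ and if, with $z_j$ replaced by $0$, we have $D\ge\lambda+\eta/8$ at every time covered by $w_j$. Otherwise set $c_j=0$. Then $c_j$ depends only on $z_1,\dots,z_{j-1}$. Replacing $z_j$ by $0$ changes $D$ by at most $14\tau\sqrt C\le\eta/16$. Hence, by (7) and (8), on $\mathcal E_\lambda$:

- every hit has $c_j=1$;
- if $c_j=1$, then $w_j$ covers no breakpoint of $\beta$, so $\langle w_j,\beta\rangle=0$.

Define
$$F(z)=B_{LR}-E_{LR}+\tau^2\sum_jz_j^2|w_j|^2,$$
and define $G$ in the same way from $(L',R')$. Expanding the squared error shows that both are maxima of affine functions of $z$. Almost everywhere,
$$\partial_jF=2\tau\langle w_j,\alpha-y^\circ\rangle,\qquad \partial_jG=2\tau\langle w_j,\beta-y^\circ\rangle .$$
By (3) these derivatives are at most $1$ in absolute value on $[-2,2]^\ell$. By (6), $|F-G|\le2C$. So Lemma 6 applies.

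On $\mathcal E_\lambda$, the sum $X_G$ equals $X^\circ=\sum_jc_jz_jb_j$, where $b_j$ is the constant $-2\tau\langle w_j,y^\circ\rangle$ truncated to $[-1,1]$. This is a martingale, so $\mathbb E(X^\circ)^2\le\ell$.

*Step 5: resampling.* Obtain $\tilde z$ from $z$ by drawing a fresh bump variable in each coordinate with $c_j=1$. Since $c_j$ depends only on earlier coordinates, $\tilde z$ has the same law as $z$. The Efron–Stein inequality gives $\operatorname{Var}F=O(\ell)$. Thus
$$Y=\mathbb E[F(\tilde z)\mid z]-F(z)$$
has second moment $O(\ell)$.

Put $u=\tau\sum_j(\tilde z_j-z_j)w_j$. The fit $\alpha+Pu$ belongs to $\Theta_{LR}$, and $y-\alpha$ is orthogonal to the range of $P$. For the data $y+u$, its energy is therefore exactly $|Pu|^2$ below that of $\alpha$. Hence
$$F(\tilde z)\ge F(z)+\sum_j(\tilde z_j-z_j)\,\partial_jF(z)+|Pu|^2 .$$
Averaging over the fresh variables gives
$$Y+X_F\ge\frac{\tau^2}7\sum_jc_j|Pw_j|^2 .$$
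On $\mathcal E_\lambda$ it follows from (8) that
$$Y+(X_F-X_G)+X^\circ\ge\tau^2\chi\pi_1\ell/900 .$$
The left-hand side has second moment $O(C\ell^{3/2})$, so $\Pr[\mathcal E_\lambda]\le K^{O(1)}/\sqrt\ell$. None of the parameters depends on $\ell$. Sum over $\lambda$ and over the quadruples, and take $\ell$ to be a large enough power of $K$. □

An almost free exchange is not yet a common breakpoint. The next lemma closes that gap. A *window* consists of $\ell+2$ blocks, a central block $Z$, and another $\ell+2$ blocks.

**Lemma 8.** *A window has an anchor with probability at least $1/2$.*

*Proof.* Let $\Theta$ be the family of fits on the window that have breakpoints at both ends. Let $\hat\theta$ be its minimizer, taken with remote end values. Let $\mathcal N$ consist of the members of $\Theta$ that have gap at most $2\eta$ and that agree with some minimal fit on $Z$, in their values on $Z$ and in their breakpoints in its interior.

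Let $\Theta_k$ be the subfamily of $\Theta$ with at most $k$ breakpoints in the interior of $Z$. Put $\varepsilon=K^{-20}$. By Lemmas 3 and 7 and Markov's inequality, with probability at least $1/2$ all of the following hold:

- $Z$ is regular;
- the conclusion of Lemma 7 holds on both sides of $Z$;
- for every power of two $k\le2T$, at most $k/(100K^2)$ wavelets in $Z$ are $1$-contested or $\varepsilon$-contested in $\Theta_k$.

The last item fails with probability $O(\delta K^7)=O(1/K)$.

Let $\theta$ be any minimal fit on the window. Exchange it with $\hat\theta$ on both sides of $Z$. This gives $\varphi$, which has the end values of $\hat\theta$ and agrees with $\theta$ on $Z$, and $\varphi'$, which has the end values of $\theta$. They satisfy
$$H(\varphi)+H(\varphi')\le H(\theta)+H(\hat\theta)+2\eta .$$
Since $H(\varphi')\ge H(\theta)$, we get $\varphi\in\mathcal N$. It is therefore enough to find a breakpoint in the interior of $Z$ common to all of $\mathcal N$.

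*Choosing the breakpoint.* Let $k^*\ge5$ be the largest number of breakpoints that a member of $\mathcal N$ has in the interior of $Z$. Take a power of two $k$ with $k^*\le k<2k^*$. From now on, "contested" means $1$- or $\varepsilon$-contested in $\Theta_k$, and "inner" refers to restrictions to $Z$. At most $k^*/(50K^2)$ wavelets are contested.

A member attaining $k^*$ has at least $k^*/3$ inner breakpoints. Their wavelets $w(s,r)$ are distinct, and by (2) their coefficients are at least $1/K$ in absolute value. Each of them either covers a breakpoint of $\hat\theta$ or is contested, with (3) again bounding $x$ from above. So $\hat\theta$ has at least $k^*/(4K^2)$ breakpoints in the interior of $Z$. As it also has at least five, at least $k^*/(12K^2)$ of them are inner.

A wavelet can be supported in the union of the two segments adjacent to a breakpoint for at most two breakpoints. Hence $\hat\theta$ has an inner breakpoint $s$ whose two adjacent segments, taken together, support no contested wavelet. Let $J$ and $r$ be its jump and scale.

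*Every member has this breakpoint.* Suppose that $s$ is not a breakpoint of some $\varphi\in\mathcal N$. Lemma 2 gives $|J|^2\le48C$. Together with (3), this keeps all coefficients below under $T^2$.

The coefficient of $\hat\theta$ along $w(s,\varepsilon r)$ is at least $\sqrt\varepsilon/K$ in absolute value. This wavelet is not contested, so it covers a breakpoint $s'$ of $\varphi$. Thus $n=|s'-s|$ satisfies $1\le n<\varepsilon r$. Let $J'$ be the jump at $s'$.

There is no other breakpoint of $\varphi$ within $r/4$ of $s$. Otherwise, take $u$ and $r'$ from Lemma 2(1). The wavelet $w(u,r'/2)$ covers no breakpoint of $\hat\theta$, and its coefficient for $\varphi$ is at least $1/K$ in absolute value. It would be contested.

Next we compare the jumps. Let $h$ be the largest power of two not exceeding $r/8$, and let $c$ be the multiple of $h$ nearest to $s$. The $d$ wavelets with these parameters cover $s$ and $s'$, and no other breakpoint of either fit. Their coefficient vectors are $\kappa J$ for $\hat\theta$ and $\kappa'J'$ for $\varphi$, where
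$$\kappa\ge\sqrt{h/8},\qquad|\kappa-\kappa'|\le32\varepsilon\kappa,\qquad\kappa|J|\ge1/12 .$$
None of them is contested, and $2\eta\le\delta\varepsilon^3/K$. So in each coordinate, either both coefficients are below $\varepsilon/K$ in absolute value, or they differ by less than $\varepsilon$ times the larger absolute value. Hence
$$|\kappa J-\kappa'J'|\le2\varepsilon\kappa|J|+2\varepsilon\sqrt d/K,$$
which gives $|J-J'|=O(\varepsilon|J|)$.

By Lemma 2(2), moving the breakpoint of $\hat\theta$ from $s$ to $s'$ now costs $O(|J|\sqrt{\varepsilon Cn})$. The wavelet $w(s,n)$ covers no breakpoint of the moved fit, while
$$x=|\langle w(s,n),\hat\theta\rangle|\ge|J|\sqrt{n/(32d)}\ge T^{-2}.$$
The moved fit lies in $\Theta_k$ and has gap $O(\sqrt{\varepsilon Cd})\,x\le\delta x$. So $w(s,n)$ is contested, a contradiction. □

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $T\ge2$, $C>0$ and $\sigma>0$. Let $y_t=f_t+\sigma\xi_t$, where $f_1,\dots,f_T\in\mathbb R^d$ are arbitrary and the $\xi_t$ are independent standard Gaussian vectors. Put*
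$$N=\big\lceil(C/\sigma^2+d+\ln T)^A\big\rceil .$$
*With probability at least $1-1/T$, every interval that contains $N$ disjoint forcing intervals has an anchor.*

*Proof.* If $\sigma^2>C$, split off an independent part of the noise of variance $\sigma^2-C$, condition on it, and add it to $f$. This at most doubles $C/\sigma^2+d+\ln T$, which a larger $A$ absorbs. After rescaling, $\sigma=1$ and $C\ge1$. If the remaining standing assumptions fail, then $N>T$ for large $A$ and there is nothing to prove.

Group the cells into consecutive disjoint windows. The events that they have anchors are independent. By Lemma 8, a given run of $m$ windows has no anchor with probability at most $T^{-3}$. With probability at least $1-2T^{-2}\ge1-1/T$, every such run has an anchor and (C) holds for all cells and for the remainder.

An interval containing $N$ disjoint forcing intervals then contains at least $N/(m+1)-3$ complete cells. A window has $5m(2\ell+5)=K^{O(1)}$ cells. For large $A$, the interval therefore contains $m$ consecutive windows. □

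By conditioning, $f$ may also be random and independent of $\xi$. The theorem thus covers any noise that has an independent white Gaussian component, however dependent or heavy-tailed the rest may be.

## 5 Streaming data and parallel segmentation

An anchor splits the optimization problem in two. On the event of Theorem 1, if $(t_1,t_2]$ contains $N$ disjoint forcing intervals, then the optimal breakpoints up to $t_1$ are the same for every continuation of $y_1,\dots,y_{t_2}$. By Lemma 1, it is enough that $(t_1,t_2]$ contain $4N$ complete segments of the optimal segmentation with penalty $2C$. Likewise, arbitrary changes to the data in an interval affect no breakpoint that lies beyond $N$ disjoint forcing intervals on either side of it.

Under the hypothesis of [1], these facts give algorithms. Operations below are counted in exact arithmetic.

**Corollary 1.** *In the setting of Theorem 1, let $\Delta$ be given. Outside an event of probability at most $1/T$, the following hold whenever every interval of length $\Delta$ is forcing.*

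1. *A one-pass algorithm reports each optimal breakpoint irrevocably, within $(N+1)\Delta$ samples of its occurrence. It uses $O(d\Delta)$ amortized operations per sample and stores $O((N+d)\Delta)$ numbers.*
2. *The exact optimal segmentation is computed by $\lceil T/(N\Delta)\rceil$ processors that do not communicate. Each reads at most $3N\Delta$ samples and performs $O(dN\Delta^2)$ operations.*

*Proof.* All optimal segments are shorter than $\Delta$, so the dynamic program needs $O(d\Delta)$ operations per sample.

1) Maintain the tree of pointers $\mathrm{prev}[t]$, as in on-line Viterbi decoding [7]. Call the last $\Delta$ times *active*. Delete inactive nodes that have no children. Whenever the root is inactive and has one child, report that child and make it the root. Each node is created and deleted at most once.

The optimal segmentation of any continuation has an active breakpoint, so every reported breakpoint is correct. At time $t$, the interval $(t-(N+1)\Delta,\,t-\Delta]$ has an anchor. This anchor is an ancestor of every active node, so the root has reached it. This bounds both the delay and the memory. When the stream ends, the remaining breakpoints are read from the pointers.

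2) Divide the series into chunks of length $N\Delta$. Extend each by $N\Delta$ samples on both sides, segment it optimally, and keep the breakpoints that fall in the original chunk. Each margin contains an anchor or reaches an end of the series. Between these two points the local and global optima coincide, by uniqueness. □

Some dependence on the noise level is unavoidable. The following example uses the random-walk mechanism found for two-state chains in [7].

**Theorem 2.** *There is an absolute $c>0$ such that, for $4\le T\le cC/\sigma^2$, some scalar signal has the following properties with probability at least $0.9$.*

1. *Every interval of length four is forcing.*
2. *For each $n\le T$, the interior breakpoints of the optimal segmentation of $(0,n]$ are the times with the parity of $n$.*

*Thus every new sample replaces all breakpoints, and $(0,T-1]$ has no anchor. The number $N$ in Theorem 1 must be $\Omega(C/\sigma^2)$.*

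*Proof.* Take $f_t=t\sqrt C$ for $t\ge2$, and $f_1=(2-\sqrt5/2)\sqrt C$. First ignore the noise. Define the *excess* of a segment of length $j$ as its cost plus $C-3Cj/4$.

A singleton has excess $C/4$. A pair has excess $0$, except for the pair $(0,2]$, which has excess $C/8$. A segment of length $j\ge3$ has cost at least $Cj(j^2-1)/12$, so its excess is at least $3C/4$ and at least $3/8$ of its cost.

The score of a segmentation of $(0,n]$ is $3Cn/4+X$, where $X$ is its total excess. The claimed optimum consists of pairs, preceded by a singleton if $n$ is odd, and has $X\le C/4$. Every other segmentation has $X\ge3C/8$. An interval of length four has cost at least $5C$, whereas $\mathrm{opt}+C\le33C/8$.

By the inequalities of Markov and Kolmogorov, with probability at least $0.9$, the norm of $\sigma\xi$ and all its alternating sums over intervals are $O(\sqrt{cC})$. The term quadratic in the noise then changes any score by $O(cC)$.

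The linear term is $O(\sqrt c\,C)$ on each maximal run of pairs of excess zero, because it is an alternating sum there. On any other segment, the Cauchy–Schwarz inequality bounds it by $O(\sqrt c)$ times the excess. There are at most $1+8X/C$ runs, so the score changes by $O(\sqrt c)(C+X)$. For small $c$, all the strict inequalities above survive, and Lemma 1 gives part 1. □

## 6 Conclusions

For piecewise constant least squares with white Gaussian noise, forcing intervals turn into exact, permanent breakpoints after polynomially many of them in $C/\sigma^2$, $d$ and $\ln T$, whatever the signal. When forcing intervals occur at bounded spacing, this yields exact streaming with bounded delay and exact parallel segmentation without communication.

The guarantee is asymptotic. The proof gives an exponent $A$ of the order of $10^4$, which was not optimized, while the lower bound is linear in $C/\sigma^2$. Finding the true exponent remains open. So does the extension to piecewise linear fits, where two fitted lines can nearly meet at a breakpoint and the lower bound (F1) on its jump fails.

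## References

[1] R. Gilad-Bachrach and J. Verwey. Large scale and streaming time series segmentation and piece-wise approximation. Extended version, 2016.

[2] R. Killick, P. Fearnhead, and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107, 2012.

[3] R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27, 2017.

[4] V. Runge, C. Truong, and S. Querné. DUST: A duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467, 2025.

[5] G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762, 2026.

[6] S. O. Tickle, I. A. Eckley, P. Fearnhead, and K. Haynes. Parallelisation of a common changepoint detection method. arXiv:1810.03591, 2018.

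[7] R. Šrámek, B. Brejová, and T. Vinař. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062, 2007.

[8] J. Lember and A. Koloydenko. A constructive proof of the existence of Viterbi processes. *IEEE Transactions on Information Theory*, 56, 2010.

[9] S. Maleki, M. Musuvathi, and T. Mytkowicz. Parallelizing dynamic programming through rank convergence. In *PPoPP*, 2014.

[10] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

[11] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

[12] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[13] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.
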